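# Solving Rank-Constrained Feasibility Problems with Gaussian Specifications at the Dimension Limit via One Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract—** The $n\times n$ positive semidefinite (PSD) matrices of rank $k$ form a manifold of dimension $d=nk-k(k-1)/2$. We show that, for every $\varepsilon>0$, all large $n$ and every rank $1\le k\le n$, a fixed matrix of this kind is recovered exactly, with high probability, from $(1+\varepsilon)d$ Gaussian linear specifications by one semidefinite program. Its linear objective is computed from the data with $O(\varepsilon^{-1}\log(n\kappa))$ eigenvalue decompositions. The condition number $\kappa$ may be as large as $\exp(c_\varepsilon d/\log n)$, and no initial guess or prior distribution is used. Fewer than $d$ specifications do not determine the matrix, while trace minimization needs about $3d$ when $k\ll n$. Under Gaussian noise of known variance $\sigma^2$, the same iteration reaches the minimax squared error $\sigma^2d/(m-d)$ from $m\ge(1+\varepsilon)d$ specifications, up to a factor $1+\varepsilon$. The main step is to prove that the minimax risk of denoising a symmetric matrix of rank $k$ in standard Gaussian noise is $(1+o(1))d$, uniformly in $k$. This rests on a monotonicity property of free Fisher information.

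## I. Introduction

This paper studies the reconstruction of a symmetric PSD matrix $\mathbf X$ of size $n$ and rank $k$ from the numbers

$$y_r=\langle \mathbf M_r,\mathbf X\rangle,\qquad r=1,\dots,m,\tag{1}$$

where the symmetric matrices $\mathbf M_r$ are known. The unknown has

$$d\triangleq nk-k(k-1)/2$$

degrees of freedom. We ask how close $m$ can be to $d$ if the reconstruction must be tractable.

Ashraphijuo, Madani and Lavaei [1] showed that a nonsingular nominal matrix yields a semidefinite program (SDP) that recovers every matrix with a nearby column space, even when $m=d$. They removed the need for an initial guess by roughly doubling $m$ and covering all column spaces with finitely many programs. That argument uses compactness and gives no bound on the number of programs. We show that, for Gaussian specifications, a suitable nominal point can be computed from the data with almost no oversampling.

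Rank minimization identifies a fixed low-rank matrix once the number of Gaussian specifications exceeds its degrees of freedom [2], but it is intractable in general. Nuclear norm minimization succeeds with $O(nk)$ specifications and has the minimax error up to a constant [3], [4]. For PSD matrices its threshold is about $3nk$ when $k\ll n$ [5]–[7]. Gradient methods perform better in experiments [8], but their guarantees involve unspecified constants and the condition number [9].

The closest work concerns approximate message passing. Romanov and Gavish [10] combined it with singular value shrinkage and observed a transition near the dimension count. For a Wishart prior with $k$ proportional to $n$, Maillard et al. [11] derived a Bayes-optimal recovery threshold equal to the dimension count, and gave evidence that message passing reaches it. Formulas for the Bayes-optimal error were proved in [12]. The state evolution theorem of [13] covers such iterations for a fixed number of steps when $m$ is proportional to $n^2$. We know of no earlier proof that a tractable method reaches the dimension count at all ranks without a prior on the spectrum.

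Several ingredients are borrowed. The link between recovery thresholds and minimax denoising is from [14]. Our two denoisers are regularized versions of the shrinkage rule of [15], [16] and of the rotationally invariant estimator of [17]. The Gaussian conditioning argument originates in [18], [19], and [20] uses it for a growing number of steps. The new ingredient is an inequality showing that no spectrum makes denoising asymptotically more costly than $d$.

### A. Notations

The space $\mathbb S_n$ of real symmetric matrices carries the Frobenius inner product and norm $\|\cdot\|_{\rm F}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The set of PSD matrices of rank $k$ is $\mathcal S^+_{n,k}$, and the condition number of such a matrix is the ratio $\kappa=\lambda_1/\lambda_k$ of its extreme nonzero eigenvalues. Scalar functions act on symmetric matrices through their eigenvalues. The empirical eigenvalue distribution of $\mathbf Y$ is $\nu_{\mathbf Y}$. The Stieltjes transform of a measure $\nu$ is $S_\nu(z)=\int(z-x)^{-1}d\nu(x)$. Note that $d\ge\max\{n,nk/2\}$.

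## II. Problem Statement and Preliminaries

Write $\mathcal F(\mathbf Z)=[\langle\mathbf M_r,\mathbf Z\rangle]_{r=1}^m$. The feasibility problem is

$$\text{find }\ \mathbf Z\in\mathcal S^+_{n,k}\quad\text{subject to}\quad\mathcal F(\mathbf Z)=\mathbf y.\tag{2}$$

Its relaxation in [1], with objective matrix $\mathbf N$, is

$$\text{minimize }\ \langle\mathbf N,\mathbf Z\rangle\quad\text{subject to}\quad\mathcal F(\mathbf Z)=\mathbf y,\quad\mathbf Z\succeq0.\tag{3}$$

**Definition 1:** A random $\mathbf G\in\mathbb S_n$ is *standard Gaussian* if $\langle\mathbf G,\mathbf Z\rangle\sim N(0,\|\mathbf Z\|_{\rm F}^2)$ for all $\mathbf Z$. *Gaussian specifications with noise level $\sigma\ge0$* are the data $\mathbf y=\mathcal F(\mathbf X)+\sigma\mathbf w$, where the $\mathbf M_r$ and $\mathbf w\in\mathbb R^m$ are independent and standard Gaussian. The matrix $\mathbf X$ is fixed, and $k$ and $\sigma$ are known.

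**Definition 2:** Let $\mu$ be a probability measure on $\mathbb R$ and let $t>0$. For $\operatorname{Im}z>0$, the equation

$$S_t(z)=S_\mu\big(z-tS_t(z)\big)\tag{4}$$

has a unique solution with negative imaginary part. It is the Stieltjes transform of a probability measure $\mu_t$, the *free convolution* of $\mu$ with the semicircle law of variance $t$ [21], [22]. The *free Fisher information* [23] of a measure with density $p$ is $\Phi=\frac{4\pi^2}{3}\int p^3$.

**Definition 3:** Fix $\delta\in(0,1)$ and put $g_*(x)=\operatorname{sign}(x)\sqrt{(x^2-4)_+}$. Multiply $g_*$ by a piecewise cubic cutoff to obtain a $C^1$ function $g$ that vanishes on a neighborhood of $[-2,2]$, equals $g_*$ for $|x|\ge3$, and satisfies $|g-g_*|^2\le\delta$. Let $\rho=\rho(\delta)$ be the constant of Lemma 4 below, and set

$$\eta=(\delta\rho/20)^3,\qquad\phi(x)=\frac{2x}{x^2+\eta^2},\qquad f_\nu(x)=\int\phi(x-z)\,d\nu(z).$$

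The *denoiser* is $\mathcal D(\mathbf Y)=\sqrt{n/2}\;\mathcal D_0(\sqrt{2/n}\,\mathbf Y)$, where

$$\mathcal D_0(\mathbf Y)=\begin{cases}g(\mathbf Y),&k\le\rho n,\\ \mathbf Y-f_{\nu_{\mathbf Y}}(\mathbf Y),&k>\rho n.\end{cases}$$

Given $\varepsilon\in(0,1)$, set

$$\delta=\varepsilon^2/100,\qquad m_2=\lceil\delta m\rceil,\qquad m_1=m-m_2-1,\qquad\alpha=(1+11\delta)\,d/m.$$

Let $(\mathcal F_1,\mathbf y_1)$ consist of the first $m_1$ specifications and $(\mathcal F_2,\mathbf y_2)$ of the next $m_2$. The last matrix $\mathbf M_m$ serves as a source of randomness.

**Algorithm 1:** Start with $\mathbf X_1=0$ and $\beta_1=2\|\mathbf y_2\|/\sqrt{m_2}$. If $\beta_1=0$, return $\widehat{\mathbf X}=0$. Otherwise, for $t=1,\dots,T$:

1. Form $\mathbf r_t=\mathbf y_1-\mathcal F_1(\mathbf X_t)$ and $\mathbf s_t=\mathbf y_2-\mathcal F_2(\mathbf X_t)$.
2. Apply Gram–Schmidt to $\mathbf r_1,\dots,\mathbf r_t$ and to $\mathbf s_1,\dots,\mathbf s_t$, skipping dependent vectors. Call the results $\mathbf u_1,\dots,\mathbf u_p$ and $\mathbf v_1,\dots,\mathbf v_p$. (The two lists have equal length almost surely.)
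3. Set
$$\tau_t=\frac{(1+\delta)\beta_t}{\sqrt{m_1}},\qquad a_j=\frac{\langle\mathbf v_j,\mathbf s_t\rangle}{\tau_t\sqrt{m_1m_2}}\ \ (1\le j\le p),\qquad a_0=\Big(1-\sum_{j=1}^pa_j^2\Big)_+^{1/2}.$$
4. Set $\beta_{t+1}^2=\alpha\beta_t^2+\sigma^2$ and
$$\mathbf X_{t+1}=\tau_t\,\mathcal D\Big(\mathbf X_t/\tau_t+\mathcal F_1^*\Big(\sum_{j=1}^pa_j\mathbf u_j\Big)+a_0\mathbf M_m\Big).$$

Return $\widehat{\mathbf X}=\mathbf X_{T+1}$ and $\mathbf N=\mathbf I-\widehat{\mathbf P}$, where $\widehat{\mathbf P}$ projects onto $k$ leading eigenvectors of $\widehat{\mathbf X}$.

For $T\le d$, each step takes one eigenvalue decomposition and $O(mn^2)$ further operations. The matrix $\mathbf N$ is the objective that [1] assigns to the nominal point $\widehat{\mathbf P}$.

The contributions are as follows.

1. With this $\mathbf N$, program (3) is exact with high probability for $(1+\varepsilon)d$ Gaussian specifications, provided $\log\kappa\le c_\varepsilon d/\log n$.
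2. Under Gaussian noise, $\widehat{\mathbf X}$ attains the minimax error with an asymptotically sharp constant.
3. The minimax risk of denoising a symmetric matrix is determined asymptotically for all ranks.

## III. Main Results

The first theorem locates the threshold for exact recovery.

**Theorem 1:** For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n$ and $m\ge(1+\varepsilon)d$. Fix $\mathbf X\in\mathcal S^+_{n,k}$ with condition number $\kappa$, and take Gaussian specifications with $\sigma=0$. Run Algorithm 1 with

$$12\,\varepsilon^{-1}\log(n\kappa)\le T\le cd/\log n.\tag{5}$$

With probability at least $1-e^{-cd}$, the matrix $\mathbf X$ is the unique solution of (3). If instead $m<d$, then (2) almost surely has infinitely many solutions.

*Proof:* See Section IV. ∎

When $\kappa$ is unknown, one can use the largest $T$ allowed by (5). The guarantee is for each fixed $\mathbf X$, whereas the finite cover in [1] serves all matrices at once. The next result allows noise and indefinite matrices, and places no restriction on the condition number.

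**Theorem 2:** (i) For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le k\le n$, $m\ge(1+\varepsilon)d$ and $1\le T\le cd/\log n$. Fix $\mathbf X\in\mathbb S_n$ of rank at most $k$, and take Gaussian specifications with noise level $\sigma\ge0$. With probability at least $1-e^{-cd}$,

$$\|\widehat{\mathbf X}-\mathbf X\|_{\rm F}^2\le(1+\varepsilon)\frac{d}{m-d}\,\sigma^2+9\Big(1-\frac\varepsilon3\Big)^T\big(\|\mathbf X\|_{\rm F}^2+\sigma^2\big).\tag{6}$$

(ii) For $m\ge d$ Gaussian specifications with $\sigma>0$, every estimator $\widetilde{\mathbf X}$ and every $r>0$ satisfy

$$\inf_{\mathbf X\in\mathcal S^+_{n,k}}\mathbb P\big\{\|\widetilde{\mathbf X}-\mathbf X\|_{\rm F}^2\le r\sigma^2\big\}\le\mathbb P\big\{\chi^2_d/\chi^2_{m-d+1}\le r\big\},$$

where the two chi-square variables are independent.

*Proof:* See Section IV. ∎

For $m\ge(1+\varepsilon)d$, the ratio in (ii) concentrates at $d/(m-d)$. The leading term in (6) is therefore optimal up to the factor $1+\varepsilon$, even among estimators with unlimited computation. Both theorems depend on the following one.

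**Theorem 3:** For every $\delta\in(0,1)$ there are $L\ge1$ and $n_0$ such that, for $n\ge n_0$ and $1\le k\le n$, the map $\mathcal D$ is $L$-Lipschitz in the Frobenius norm and

$$\sup_{\operatorname{rank}\mathbf X\le k}\mathbb E\|\mathcal D(\mathbf X+\mathbf G)-\mathbf X\|_{\rm F}^2\le(1+\delta)\,d,$$

where $\mathbf G$ is standard Gaussian. For every estimator, the corresponding supremum is at least $d$.

*Proof:* See Section IV. ∎

A lower bound of this type appears in [24], where the minimax risk of soft thresholding is computed and exceeds it by a factor of up to three. When $k$ is proportional to $n$, the upper bound comes from the next inequality.

**Theorem 4:** For every probability measure $\mu$ on $\mathbb R$, the function $t\mapsto t\,\Phi(\mu_t)$ is nondecreasing on $(0,\infty)$, and $t\,\Phi(\mu_t)\ge\mu(\{0\})^2$.

*Proof:* See Section IV. ∎

## IV. Proofs

We use the following standard facts [25], [26].

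- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $Ls$ with probability at most $e^{-s^2/2}$.
- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$.
- For $\mathbf W\triangleq\sqrt{2/n}\,\mathbf G$, the measure $\nu_{\mathbf W}$ tends to the semicircle law $\mathrm{sc}$ on $[-2,2]$ and $\|\mathbf W\|\to2$, in probability.

If $\mathbf A,\mathbf B\in\mathbb S_n$ have orthonormal eigenpairs $(x_i,\mathbf a_i)$ and $(y_j,\mathbf b_j)$, then

$$\|h(\mathbf A)-h(\mathbf B)\|_{\rm F}^2=\sum_{i,j}|h(x_i)-h(y_j)|^2\langle\mathbf a_i,\mathbf b_j\rangle^2.\tag{7}$$

In particular, a scalar Lipschitz function has the same Lipschitz constant on matrices.

### A. Free Fisher information

The next estimates are versions of bounds in [22] and [27]. We include the short proof.

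**Lemma 1:** Write $S_t=h-iv$ on the upper half-plane, with $h$ and $v$ real. Then

$$|S_t|\le t^{-1/2},\qquad\partial_tS_t=-S_tS_t',\qquad\operatorname{Re}S_t'\le\frac1{2t},\qquad|S_t'|\le\frac1{2t^2v^2}.$$

In particular, $\mu_t$ has a density bounded by $1/(\pi\sqrt t)$.

*Proof:* Put $\omega=z-tS_t(z)$ and

$$I=\int\frac{d\mu(x)}{|\omega-x|^2},\qquad b=t\int\frac{d\mu(x)}{(\omega-x)^2}.$$

By (4), $v=I\operatorname{Im}\omega$, so $\operatorname{Im}z=(1-tI)\operatorname{Im}\omega$. Hence $|b|\le tI<1$ and $|S_t|^2\le I<1/t$.

Since $b\ne1$, the implicit function theorem applies to (4). It gives $\partial_tS_t=-S_tS_t'$ and

$$tS_t'=1-\frac1{1-b}=\frac{-b}{1-b}.$$

The third claim holds because $\operatorname{Re}(1-b)^{-1}>1/2$ on the unit disc. The fourth follows from

$$|1-b|\ge tI-\operatorname{Re}b=2t(\operatorname{Im}\omega)^2\int\frac{d\mu(x)}{|\omega-x|^4}\ge2tv^2.\qquad∎$$

**Proof of Theorem 4:** Fix $y>0$ and let $J_y(t)=\int v(x+iy)^3dx$. On this line we have $|S_t|\le1/y$, $|S_t'|\le v/y$ and $\int v\,dx=\pi$, and $v$ vanishes at infinity. These facts justify differentiating under the integral and integrating by parts. By Lemma 1, $\partial_tv=-\partial_x(hv)$ and $\partial_xh\le1/(2t)$. Therefore

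$$J_y'(t)=-3\int v^2\,\partial_x(hv)\,dx=-2\int v^3\,\partial_xh\,dx\ge-J_y(t)/t.$$

So $tJ_y(t)$ is nondecreasing. The function $v(\cdot+iy)/\pi$ is the Poisson integral of the density of $\mu_t$. Hence $J_y(t)\le\frac{3\pi}4\Phi(\mu_t)$, with convergence as $y\to0$. This proves the monotonicity.

Let $a=\mu(\{0\})$ and $\hat S_s(z)=\sqrt s\,S_s(\sqrt s\,z)$. For $0<s<t$ and $y>0$,

$$\frac{3\pi}4\,t\Phi(\mu_t)\ge sJ_{y\sqrt s}(s)=\int\big(-\operatorname{Im}\hat S_s(x+iy)\big)^3dx.$$

We have $|\hat S_s|\le1$ and $\hat S_s=\int(z-\hat S_s-x/\sqrt s)^{-1}d\mu(x)$. By dominated convergence, every limit point $\hat S$ as $s\to0$ satisfies $\hat S=a/(z-\hat S)$ and $\operatorname{Im}\hat S\le0$. Thus $\hat S_s(z)\to(z-\sqrt{z^2-4a})/2$. Apply Fatou's lemma as $s\to0$ and then as $y\to0$:

$$\frac{3\pi}4\,t\Phi(\mu_t)\ge\int(a-x^2/4)_+^{3/2}dx=\frac{3\pi}4a^2.\qquad∎$$

### B. Denoising

For any $\eta\in(0,1)$, with $f_\nu$ as in Definition 3, define

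$$\Psi(\nu)=2\iint\frac{f_\nu(x)-f_\nu(y)}{x-y}\,d\nu(x)\,d\nu(y)-\int f_\nu^2\,d\nu.$$

On the diagonal, the quotient is read as a derivative.

**Lemma 2:** For every $\mu$, we have $\Psi(\mu_1)\ge\mu(\{0\})^2-10\eta^{1/3}$.

*Proof:* Write $S_1(x+iy)=h_y(x)-iv_y(x)$, including the boundary values $y=0$. Then $\mu_1$ has density $v_0/\pi\le1/\pi$, and $f\triangleq f_{\mu_1}=2h_\eta$. Put $\xi=2h_0$.

Since $v_0\in L^3$, the function $S_1^3$ is in the Hardy space $H^1$ and has integral zero. Taking imaginary parts gives $3\int h_0^2v_0=\int v_0^3$, that is, $\int\xi^2d\mu_1=\Phi(\mu_1)$.

By antisymmetry,

$$\iint\big(f(x)-f(y)\big)\frac{x-y}{(x-y)^2+s^2}\,d\mu_1d\mu_1=2\int fh_s\,d\mu_1.$$

As $s\to0$ we have $h_s\to h_0$ in $L^2$, so the double integral in $\Psi$ equals $\int f\xi\,d\mu_1$. Consequently

$$\Psi(\mu_1)=\Phi(\mu_1)-\int(f-\xi)^2d\mu_1.$$

By Lemma 1, $v^3$ is $\frac32$-Lipschitz on the half-plane, so $|v_\eta-v_0|\le(3\eta/2)^{1/3}$. Also $\int|v_\eta-v_0|\le2\pi$. Because the Hilbert transform is an isometry of $L^2$,

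$$\int(f-\xi)^2d\mu_1\le\frac4\pi\int(v_\eta-v_0)^2dx\le8(3\eta/2)^{1/3}\le10\eta^{1/3}.$$

Theorem 4 completes the proof. ∎

**Lemma 3:** The map $\mathcal H(\mathbf Y)=f_{\nu_{\mathbf Y}}(\mathbf Y)$ is $4\eta^{-2}$-Lipschitz. For fixed $\eta$, uniformly in $\mathbf X\in\mathbb S_n$,

$$\tfrac1n\,\mathbb E\|\mathbf W-\mathcal H(\mathbf X+\mathbf W)\|_{\rm F}^2=1-\Psi(\mu_1)+o(1),\qquad\text{where }\mu=\nu_{\mathbf X}.$$

*Proof:* The matrix $n\mathcal H(\mathbf Y)$ is the partial trace of $\phi(\mathbf Y\otimes\mathbf I-\mathbf I\otimes\mathbf Y)$ over the second factor. The partial trace increases Frobenius norms by a factor of at most $\sqrt n$, and $\phi$ is $2\eta^{-2}$-Lipschitz. The first claim follows from (7).

Let $\mathbf Y=\mathbf X+\mathbf W$ have eigenvalues $\lambda_i$, which are almost surely distinct, and put $F_i=f_{\nu_{\mathbf Y}}(\lambda_i)$. First-order perturbation theory gives

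$$\operatorname{div}\mathcal H=\sum_i\frac{\partial F_i}{\partial\lambda_i}+\sum_{i<j}\frac{F_i-F_j}{\lambda_i-\lambda_j}.$$

The first sum is $O(n\eta^{-2})$. Gaussian integration by parts gives $\mathbb E\langle\mathbf W,\mathcal H(\mathbf Y)\rangle=\frac2n\mathbb E\operatorname{div}\mathcal H$. Since $\mathbb E\|\mathbf W\|_{\rm F}^2=n+1$, the left side in the lemma equals $1-\mathbb E\Psi(\nu_{\mathbf Y})+O(\eta^{-2}/n)$.

We next show that, for probability measures $\nu,\nu'$ and $\Delta=S_\nu-S_{\nu'}$,

$$|\Psi(\nu)-\Psi(\nu')|\le C_\eta\sup_{\operatorname{Im}z\ge\eta/2}|\Delta(z)|.\tag{8}$$

Since $\phi(x)=\sum_\pm(x\pm i\eta)^{-1}$, the number $\Psi(\nu)$ is the integral against $\nu^{\otimes3}$ of a fixed linear combination of the four functions

$$(x_1-x_3\pm i\eta)^{-1}(x_2-x_3\pm i\eta)^{-1}.$$

Replace $\nu$ by $\nu'$ in one variable at a time. Integrating $x_1$ or $x_2$ against $\nu-\nu'$ gives a value of $\Delta$ times a factor of modulus at most $1/\eta$. Integrating $x_3$ gives a divided difference of $\Delta$ at two points with imaginary parts $\pm\eta$. If the points lie on the same line, use Cauchy's estimate. Otherwise they are at least $2\eta$ apart. This proves (8).

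It remains to show that the supremum in (8) tends to zero in mean for $\nu_{\mathbf Y}$ and $\mu_1$, uniformly in $\mathbf X$. We compare both measures with $\bar\nu=\mathbb E\nu_{\mathbf Y}$.

Resampling one row of the lower triangle of $\mathbf W$ is a perturbation of rank at most two. It moves the distribution function of $\nu_{\mathbf Y}$ by at most $2/n$. By the Efron–Stein inequality, each value of that function has variance at most $2/n$. A grid of quantiles of $\bar\nu$ then shows that the Kolmogorov distance $d_K(\nu_{\mathbf Y},\bar\nu)$ has mean $O(n^{-1/4})$. Integration by parts gives $|S_{\nu_{\mathbf Y}}(z)-S_{\bar\nu}(z)|\le\pi d_K/\operatorname{Im}z$.

Now let $\operatorname{Im}z\ge2$, $\mathbf R=(z-\mathbf Y)^{-1}$ and $\bar S=S_{\bar\nu}(z)$. Gaussian integration by parts gives $\mathbb E[\mathbf W\mathbf R]=\frac1n\mathbb E[(\operatorname{tr}\mathbf R)\mathbf R+\mathbf R^2]$. Hence

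$$(z-\bar S-\mathbf X)\,\mathbb E\mathbf R=\mathbf I+\mathbb E\big[(\tfrac1n\operatorname{tr}\mathbf R-\bar S)\mathbf R\big]+\tfrac1n\mathbb E\mathbf R^2.$$

The variable $\frac1n\operatorname{tr}\mathbf R$ is $O(1/n)$-Lipschitz in $\mathbf G$, so the last two terms have operator norm $O(1/n)$. Thus $\bar S=S_\mu(z-\bar S)+O(1/n)$, with an absolute constant.

The map $w\mapsto S_\mu(z-w)$ is $\frac14$-Lipschitz on $\operatorname{Im}w\le0$. By (4), $|S_{\bar\nu}-S_1|=O(1/n)$ on $\operatorname{Im}z\ge2$. The same difference is at most $8/\eta$ on $\operatorname{Im}z\ge\eta/4$. By the three-lines theorem, it tends to zero uniformly on $\operatorname{Im}z\ge\eta/2$. ∎

The error term in Lemma 3 is too large when $k\ll n$. That range needs a separate argument.

**Lemma 4:** Let $g$ be as in Definition 3. There is $\rho=\rho(\delta)\in(0,1)$ such that, whenever $1\le k\le\rho n$ and $\operatorname{rank}\mathbf X\le k$,

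$$\tfrac n2\,\mathbb E\|g(\mathbf X+\mathbf W)-\mathbf X\|_{\rm F}^2\le(1+\delta)d.$$

*Proof:* It suffices to prove that the bound eventually holds along every sequence of instances with $k/n\to0$. Put $f(x)=x-g(x)$ and $\mathbf Y=\mathbf X+\mathbf W$. With probability tending to one, $g(\mathbf W)=0$, and then

$$g(\mathbf Y)-\mathbf X=f(\mathbf W)-f(\mathbf Y).\tag{9}$$

*Step 1: a rank-one model.* Let $\mathbf J$ be the operator on $\ell^2(\{0,1,\dots\})$ with ones next to the diagonal and zeros elsewhere. Its spectral measure at $\mathbf e_0$ is $\mathrm{sc}$. Put

$$\mathbf J_\theta=\mathbf J+\theta\mathbf e_0\mathbf e_0^{\rm T},\qquad\ell_h(\theta)=\|h(\mathbf J_\theta)-h(\mathbf J)\|_{\rm F}^2.$$

If $|\theta|\le1$, the spectrum of $\mathbf J_\theta$ is $[-2,2]$, so $\ell_f(\theta)=\theta^2$. If $|\theta|>1$, there is one further eigenvalue $\lambda=\theta+1/\theta$. Its unit eigenvector $\boldsymbol\psi$ is proportional to $(\theta^{-j})_{j\ge0}$, so $\psi_0^2=1-\theta^{-2}$. Since $g_*(\lambda)=\theta-1/\theta$,

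$$\ell_f(\theta)=\|\theta\mathbf e_0\mathbf e_0^{\rm T}-g(\lambda)\boldsymbol\psi\boldsymbol\psi^{\rm T}\|_{\rm F}^2=2-\theta^{-2}+\big(g(\lambda)-g_*(\lambda)\big)^2.\tag{10}$$

In both cases $\ell_f(\theta)\le2+\delta$.

*Step 2: rational functions.* Write $\mathbf X=\mathbf U\boldsymbol\Theta\mathbf U^{\rm T}$, with $\mathbf U^{\rm T}\mathbf U=\mathbf I_k$ and $\boldsymbol\Theta=\operatorname{diag}\{\theta_1,\dots,\theta_k\}$. For every fixed bounded continuous $\varphi$,

$$\Big\|\mathbf U^{\rm T}\varphi(\mathbf W)\mathbf U-\Big(\int\varphi\,d\,\mathrm{sc}\Big)\mathbf I_k\Big\|\to0\quad\text{in probability}.\tag{11}$$

Indeed, by orthogonal invariance and concentration on the sphere, a fixed unit vector $\mathbf u$ satisfies $|\mathbf u^{\rm T}\varphi(\mathbf W)\mathbf u-\frac1n\operatorname{tr}\varphi(\mathbf W)|\le s$ except with probability $Ce^{-c_\varphi s^2n}$. A union bound over a $\frac14$-net of size $9^k$, together with the semicircle law, gives (11).

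Fix a finite sum $h(x)=\sum_jc_j(z_j-x)^{-1}$ with nonreal $z_j$. Let $\mathbf R_j=(z_j-\mathbf W)^{-1}$ and $\boldsymbol\Gamma_j=\mathbf U^{\rm T}\mathbf R_j\mathbf U$. The Woodbury identity gives

$$h(\mathbf Y)-h(\mathbf W)=\sum_jc_j\mathbf R_j\mathbf U\mathbf C_j\mathbf U^{\rm T}\mathbf R_j,\qquad\mathbf C_j=\boldsymbol\Theta(\mathbf I-\boldsymbol\Gamma_j\boldsymbol\Theta)^{-1}.$$

With $\boldsymbol\Gamma_{jl}=\mathbf U^{\rm T}\mathbf R_j\mathbf R_l^*\mathbf U$, it follows that

$$\|h(\mathbf Y)-h(\mathbf W)\|_{\rm F}^2=\sum_{j,l}c_j\bar c_l\operatorname{tr}\big(\mathbf C_j\boldsymbol\Gamma_{jl}\mathbf C_l^*\boldsymbol\Gamma_{jl}\big).\tag{12}$$

Let $s_j=S_{\rm sc}(z_j)$ and $\mathbf C_j^0=\boldsymbol\Theta(\mathbf I-s_j\boldsymbol\Theta)^{-1}$. This diagonal matrix has norm at most $1/|\operatorname{Im}s_j|$, however large $\boldsymbol\Theta$ is. Moreover,

$$\mathbf C_j=\mathbf C_j^0\big(\mathbf I-(\boldsymbol\Gamma_j-s_j\mathbf I)\mathbf C_j^0\big)^{-1}.$$

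By (11), we may therefore replace $\mathbf C_j$ by $\mathbf C_j^0$ in (12), and $\boldsymbol\Gamma_{jl}$ by its scalar limit, at a cost $o_{\mathbb P}(k)$. The result is a sum over $i$ whose $i$-th term is formula (12) for the pair $(\mathbf J_{\theta_i},\mathbf J)$. Thus

$$\|h(\mathbf Y)-h(\mathbf W)\|_{\rm F}^2=\sum_{i=1}^k\ell_h(\theta_i)+o_{\mathbb P}(k).\tag{13}$$

*Step 3: approximation.* The map $r(x)=(i-x)^{-1}$ identifies $\mathbb R\cup\{\infty\}$ with a circle. Define

$$[\varphi]=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{|r(x)-r(y)|}.$$

If $\mathbf A-\mathbf B$ has rank at most $k$, then $r(\mathbf A)-r(\mathbf B)$ has rank at most $k$ and norm at most $2$. By (7),

$$\|\varphi(\mathbf A)-\varphi(\mathbf B)\|_{\rm F}\le2[\varphi]\sqrt k.$$

The same bound, with $k=1$, holds for $(\mathbf J_\theta,\mathbf J)$ by finite truncation and Fatou's lemma.

The function $f$ is $C^1$ on the circle, since it is analytic in $1/x$ near infinity. Trigonometric polynomials are dense in $C^1$, and they are rational functions of $x$ with poles only at $\pm i$. Multiple poles are $C^1$ limits of divided differences of simple poles. Hence there are functions $h$ as in Step 2 with $[f-h]$ arbitrarily small. By (13) and the triangle inequality,

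$$\|f(\mathbf Y)-f(\mathbf W)\|_{\rm F}\le\Big(\sqrt{2+\delta}+4[f-h]+o_{\mathbb P}(1)\Big)\sqrt k.$$

By (9), the median of $\sqrt{n/2}\,\|g(\mathbf Y)-\mathbf X\|_{\rm F}$ is at most $\sqrt{(1+\delta/2+o(1))nk}$. This variable is a $\operatorname{Lip}(g)$-Lipschitz function of $\mathbf G$, so its root mean square differs from its median by $O_\delta(1)$. Since $nk/d\to1$, the lemma follows. ∎

**Proof of Theorem 3:** The Lipschitz bound follows from (7) and Lemma 3. For $k\le\rho n$, the risk bound is Lemma 4 after rescaling. For $k>\rho n$, we have $\nu_{\mathbf X}(\{0\})\ge1-k/n$. By Lemmas 2 and 3, the risk is at most

$$\frac{n^2}2\Big(1-\Big(1-\frac kn\Big)^2+\frac{\delta\rho}2+o(1)\Big)\le d+\frac{\delta\rho n^2}2\le(1+\delta)d$$

for large $n$. The lower bound is proved below, together with Theorem 2(ii). ∎

### C. The iteration

Let $\mathcal E=\mathbb S_n\oplus\mathbb R$, and let $\Pi$ be its projection onto $\mathbb S_n$. For $i=1,2$, define $\mathcal A_i(\mathbf Z,s)=\mathcal F_i(\mathbf Z)+s\mathbf w_i$, where $\mathbf w_i$ is the corresponding block of $\mathbf w$. These are independent standard Gaussian linear maps on $\mathcal E$. With

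$$\mathbf e_t\triangleq(\mathbf X-\mathbf X_t,\ \sigma),$$

we have $\mathbf r_t=\mathcal A_1\mathbf e_t$, $\mathbf s_t=\mathcal A_2\mathbf e_t$ and $\mathcal F_1^*=\Pi\mathcal A_1^*$. The case $\mathbf e_1=0$ is trivial, so we exclude it.

Suppose $T\le\min\{m_1,m_2,d\}$. Apply Gram–Schmidt to $\mathbf e_1,\dots,\mathbf e_T$, skipping dependent vectors. If necessary, extend the result by a fixed measurable rule to an orthonormal list $\mathbf q_1,\dots,\mathbf q_T$. Let $\mathbf u_j$ and $\mathbf v_j$ be the Gram–Schmidt vectors of the lists $(\mathcal A_1\mathbf q_j)$ and $(\mathcal A_2\mathbf q_j)$. The next proof shows that these lists are almost surely linearly independent. The change from the retained $\mathbf e_t$ to the $\mathbf q_j$ is triangular with positive diagonal, so this notation agrees with Algorithm 1.

**Lemma 5:** On an enlarged probability space,

$$\mathcal A_1^*\mathbf u_j=b_j\mathbf q_j-\sum_{i\le j}\zeta_{ij}\mathbf q_i+\widetilde{\mathbf G}_j,\qquad j=1,\dots,T.\tag{14}$$

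Here $b_j>0$, $b_j^2\sim\chi^2_{m_1-j+1}$, and the $\zeta_{ij}$ are independent $N(0,1)$ variables. Moreover, $\mathbf M_m$, the vectors $\mathcal A_2\mathbf q_j$ and the vectors $\widetilde{\mathbf G}_j\in\mathcal E$ are mutually independent and standard Gaussian.

*Proof:* Draw the $\zeta_{ij}$ independently of all the data. Define the history before stage $j$ as $\mathbf M_m$ together with $\mathcal A_1\mathbf q_l$, $\mathcal A_2\mathbf q_l$, $\mathcal A_1^*\mathbf u_l$ and $(\zeta_{il})_i$ for $l<j$. This history suffices to run the algorithm until an error leaves the span of $\mathbf q_1,\dots,\mathbf q_{j-1}$. As $\mathbf X$ and $\sigma$ are fixed, it determines $\mathbf q_j$.

Let $Q_j^\perp$ and $U_j^\perp$ project onto the orthogonal complements of the first $j$ vectors $\mathbf q_l$ and $\mathbf u_l$, respectively. We prove by induction that, given the history, $U_{j-1}^\perp\mathcal A_1Q_{j-1}^\perp$ and $\mathcal A_2Q_{j-1}^\perp$ are independent standard Gaussian maps between the corresponding subspaces. This is clear for $j=1$.

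Assume it for $j$. Then $\mathcal A_2\mathbf q_j$ and $U_{j-1}^\perp\mathcal A_1\mathbf q_j=b_j\mathbf u_j$ are independent standard Gaussian vectors, of dimensions $m_2$ and $m_1-j+1$. They are independent of $U_{j-1}^\perp\mathcal A_1Q_j^\perp$ and $\mathcal A_2Q_j^\perp$. The remaining part of $\mathcal A_1\mathbf q_j$ is already known from the history.

Condition on these two vectors. Then $Q_j^\perp\mathcal A_1^*\mathbf u_j$ is standard Gaussian on the range of $Q_j^\perp$, and it is independent of $U_j^\perp\mathcal A_1Q_j^\perp$ and $\mathcal A_2Q_j^\perp$. This closes the induction.

Set $\widetilde{\mathbf G}_j=Q_j^\perp\mathcal A_1^*\mathbf u_j+\sum_{i\le j}\zeta_{ij}\mathbf q_i$. Given everything revealed before it, this vector is standard Gaussian on $\mathcal E$, which proves the independence. Finally, $\langle\mathbf u_j,\mathcal A_1\mathbf q_i\rangle$ equals $0$ for $i<j$ and $b_j$ for $i=j$. This gives (14). ∎

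**Proof of Theorem 2(i):** Take $L$ from Theorem 3 and put $\gamma=\delta^{3/2}/(30L)$. For large $n$, we have $T\le\gamma^2d\le m_2\le m_1$ and $m_1\ge(1-2\delta)m$. Define two upper triangular $T\times T$ matrices by

$$K_{ij}=b_j1_{\{i=j\}}-\zeta_{ij},\qquad R_{ij}=\langle\mathbf v_i,\mathcal A_2\mathbf q_j\rangle\qquad(i\le j).$$

By Lemma 5, $\mathbf R$ is the triangular factor of a standard Gaussian matrix. Its entries above the diagonal are independent $N(0,1)$ variables, and $R_{jj}^2\sim\chi^2_{m_2-j+1}$.

A triangular part of a $T\times T$ standard Gaussian matrix has expected norm at most $2\sqrt T$, by Jensen's inequality. The means of $b_j$ and $R_{jj}$ are within $\sqrt T$ of $\sqrt{m_1}$ and $\sqrt{m_2}$. By concentration, outside an event of probability $(4T+2)e^{-\gamma^2d/2}$,

$$\Big\|\frac{\mathbf K}{\sqrt{m_1}}-\mathbf I\Big\|,\ \Big\|\frac{\mathbf R}{\sqrt{m_2}}-\mathbf I\Big\|\ \le\ \gamma'\triangleq5\gamma\sqrt{d/m_2}\ \le\ \delta.\tag{15}$$

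Put $\mathbf G_0=\mathbf M_m$, $\mathbf G_j=\Pi\widetilde{\mathbf G}_j$ and $\mathbf G(\mathbf a)=\sum_{j=0}^Ta_j\mathbf G_j$. All the scales $\tau_t$ are determined by $\mathcal A_2\mathbf q_1$, so they are independent of the $\mathbf G_j$. For a fixed $t$ and a fixed unit vector $\mathbf a$, Theorem 3 and concentration give

$$\big\|\mathcal D\big(\mathbf X/\tau_t+\mathbf G(\mathbf a)\big)-\mathbf X/\tau_t\big\|_{\rm F}\le(1+2\delta)\sqrt d,\tag{16}$$

except with probability $e^{-\delta^2d/(2L^2)}$.

Impose (16) for all $t\le T$ and all $\mathbf a$ in an $n^{-3}$-net of the unit sphere, of size at most $(3n^3)^{T+1}$. Impose also $\|\mathbf G_j\|_{\rm F}\le2n$ for all $j$, which fails with probability at most $(T+1)e^{-d/2}$. If $c$ is small and $T\le cd/\log n$, these conditions and (15) hold together with probability at least $1-e^{-cd}$. On that event, (16) holds for *every* unit vector $\mathbf a$ once $L$ is added to its right side.

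We now prove $\|\mathbf e_t\|\le\beta_t$ by induction. Since $\beta_1=2R_{11}\|\mathbf e_1\|/\sqrt{m_2}$, we have $\|\mathbf e_1\|\le\beta_1\le3\|\mathbf e_1\|$.

Assume the bound at step $t$. Write $\mathbf e_t=\mathbf Q\mathbf c$, where $\mathbf Q$ has columns $\mathbf q_j$. The coefficients in step 3, padded with zeros, are

$$(a_1,\dots,a_T)^{\rm T}=\frac{\mathbf R\mathbf c}{\tau_t\sqrt{m_1m_2}}.$$

By (15), this vector has norm at most one. Hence $\mathbf a=(a_0,\dots,a_T)$ is a unit vector. By (14), the argument of $\mathcal D$ in step 4 is

$$\mathbf X/\tau_t+\mathbf G(\mathbf a)+\mathbf E,\qquad\mathbf E=\frac1{\tau_t}\Pi\mathbf Q\Big(\frac{\mathbf K\mathbf R}{\sqrt{m_1m_2}}-\mathbf I\Big)\mathbf c.$$

Using (15) again,

$$\|\mathbf E\|_{\rm F}\le3\gamma'\sqrt{m_1}\le15\gamma\sqrt{d/\delta}=\delta\sqrt d/(2L).$$

For large $n$ we also have $L\le\delta\sqrt d/2$. Therefore

$$\|\mathbf X_{t+1}-\mathbf X\|_{\rm F}^2\le(1+3\delta)^2d\,\tau_t^2\le\frac{(1+3\delta)^2(1+\delta)^2}{1-2\delta}\,\frac dm\,\beta_t^2\le\alpha\beta_t^2.$$

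Adding $\sigma^2$ closes the induction.

Put $x=d/m$. Since $x/(1-x)\le1/\varepsilon$, we have $1-\alpha\ge(1-x)(1-0.11\varepsilon)$. It follows that $\alpha\le1-\varepsilon/3$ and $\alpha/(1-\alpha)\le(1+\varepsilon)x/(1-x)$. Finally,

$$\|\widehat{\mathbf X}-\mathbf X\|_{\rm F}^2\le\alpha\beta_T^2\le\alpha^T\beta_1^2+\frac\alpha{1-\alpha}\sigma^2,$$

which gives (6). ∎

### D. Lower bounds and exactness

For an orthogonal projector $\mathbf P$ of rank $k$, let

$$\mathcal T_{\mathbf P}=\{\mathbf Z\in\mathbb S_n:(\mathbf I-\mathbf P)\mathbf Z(\mathbf I-\mathbf P)=0\}.$$

This space has dimension $d$. It is the tangent space of $\mathcal S^+_{n,k}$ at every matrix with the same range as $\mathbf P$.

**Proof of Theorem 2(ii) and of the lower bound in Theorem 3:** Let $\mathbf P=\operatorname{diag}\{\mathbf I_k,0\}$, and draw $\mathbf Z$ from the Gaussian distribution on $\mathcal T_{\mathbf P}$ with covariance $s^2\mathbf I$. Write

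$$\mathbf Z=\begin{bmatrix}\mathbf A&\mathbf B^{\rm T}\\ \mathbf B&0\end{bmatrix},\qquad\mathbf X_\lambda=\begin{bmatrix}\lambda\mathbf I+\mathbf A&\mathbf B^{\rm T}\\ \mathbf B&\mathbf B(\lambda\mathbf I+\mathbf A)^{-1}\mathbf B^{\rm T}\end{bmatrix}.$$

If $\lambda\mathbf I+\mathbf A$ is not positive definite, set $\mathbf X_\lambda=\lambda\mathbf P$ instead. Then $\mathbf X_\lambda\in\mathcal S^+_{n,k}$, and $\mathbf X_\lambda-(\lambda\mathbf P+\mathbf Z)\to0$ almost surely as $\lambda\to\infty$. Since $\sigma>0$, the total variation distance between the joint laws of $(\mathcal F,\mathbf Z,\mathbf y)$ under these two signals tends to zero.

Let $\mathcal F_0$ be the restriction of $\mathcal F$ to $\mathcal T_{\mathbf P}$. Under the signal $\lambda\mathbf P+\mathbf Z$, the posterior law of $\mathbf Z$ is Gaussian with covariance

$$\boldsymbol\Sigma_s=(\sigma^{-2}\mathcal F_0^*\mathcal F_0+s^{-2}\mathbf I)^{-1}.$$

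By Anderson's inequality, a ball of given radius has the most posterior mass when it is centered at the mean. So, for every estimator and every $r>0$,

$$\limsup_{\lambda\to\infty}\mathbb P\{\|\widetilde{\mathbf X}-\mathbf X_\lambda\|_{\rm F}^2\le r\sigma^2\}\le\mathbb P\{\mathbf g^{\rm T}\boldsymbol\Sigma_s\mathbf g\le r\sigma^2\},\tag{17}$$

where $\mathbf g\in\mathbb R^d$ is an independent standard Gaussian vector. Let $s\to\infty$. The variable $\mathbf g^{\rm T}(\mathcal F_0^*\mathcal F_0)^{-1}\mathbf g$ has the law of $\chi_d^2/\chi^2_{m-d+1}$, by rotational invariance and the Schur complement formula. This proves Theorem 2(ii).

For denoising, (17) holds with $\mathcal F$ the identity and $\sigma=1$. Integrating the complementary probabilities over $r$ and using Fatou's lemma shows that the worst-case risk is at least $ds^2/(1+s^2)$. Let $s\to\infty$. ∎

**Proof of Theorem 1:** Let $\mathbf P$ project onto the range of $\mathbf X$. Since $\langle\widehat{\mathbf X},\widehat{\mathbf P}-\mathbf P\rangle\ge0$,

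$$\frac{\lambda_k}2\|\mathbf P-\widehat{\mathbf P}\|_{\rm F}^2=\lambda_k\langle\mathbf P,\mathbf I-\widehat{\mathbf P}\rangle\le\langle\mathbf X,\mathbf P-\widehat{\mathbf P}\rangle\le\|\mathbf X-\widehat{\mathbf X}\|_{\rm F}\|\mathbf P-\widehat{\mathbf P}\|_{\rm F}.$$

On the event of Theorem 2(i), condition (5) gives, for $n>36$,

$$\|\mathbf P-\widehat{\mathbf P}\|_{\rm F}\le6\sqrt k\,\kappa\,e^{-\varepsilon T/6}<1/n.\tag{18}$$

What follows is a quantitative form of [1, Theorem 1]. It holds for all nominal points satisfying (18), so $\widehat{\mathbf P}$ may depend on $\mathcal F$.

We have $\sqrt m-\sqrt d\ge\varepsilon\sqrt m/4$. Outside an event of probability $4e^{-\varepsilon^2m/128}$, the smallest singular value of $\mathcal F$ on $\mathcal T_{\mathbf P}$ is therefore at least $\varepsilon\sqrt m/8$, and $\|\mathcal F\|\le2\sqrt m+n$. Since $m\ge n$, the ratio of the second bound to the first is at most $n-1$ for large $n$.

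Let $\mathbf X+\mathbf H$ be feasible for (3), with $\mathbf H\ne0$. Decompose $\mathbf H=\mathbf H_0+\mathbf H_\perp$, where $\mathbf H_0\in\mathcal T_{\mathbf P}$ and

$$\mathbf H_\perp=(\mathbf I-\mathbf P)(\mathbf X+\mathbf H)(\mathbf I-\mathbf P)\succeq0.$$

From $\mathcal F(\mathbf H_0)=-\mathcal F(\mathbf H_\perp)$ we obtain

$$0<\|\mathbf H\|_{\rm F}\le n\|\mathbf H_\perp\|_{\rm F}\le n\operatorname{tr}\mathbf H_\perp.$$

By (18),

$$\langle\mathbf N,\mathbf H\rangle=\operatorname{tr}\mathbf H_\perp+\langle\mathbf P-\widehat{\mathbf P},\mathbf H\rangle>0.$$

Hence $\mathbf X$ is the unique minimizer. Decreasing $c$ absorbs the additional failure probability.

If $m<d$, then $\mathcal F$ almost surely maps $\mathcal T_{\mathbf P}$ onto $\mathbb R^m$. By the implicit function theorem, the solutions of (2) near $\mathbf X$ form a manifold of dimension $d-m>0$. ∎

## V. Examples

The following calculations illustrate the results. No numerical experiments are reported.

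*Example 1:* Formula (10) shows where the saving over trace minimization comes from. When $k\ll n$, a worst-case loss $\ell$ per eigenvalue corresponds to a denoising risk of $\ell nk/2$. For $\theta>1$, three rules compare as follows.

| Rule for an eigenvalue $\lambda>2$ | Loss | Worst-case risk |
|---|---|---|
| Soft threshold, $\lambda-2$ | $6-8/\theta+3/\theta^2$ | $3nk$ |
| No shrinkage, $\lambda$ | $2+3/\theta^2$ | $5nk/2$ |
| $g_*(\lambda)=\sqrt{\lambda^2-4}$ | $2-1/\theta^2$ | $nk$ |

The first row reproduces the threshold of trace minimization. The last row is the dimension count.

*Example 2:* For an orthogonally invariant prior with limiting spectrum $\mu$, the analyses in [11], [12] lead, in the case of linear specifications, to a fixed-point equation of the form

$$t=A+B\,\big(t-t^2\Phi(\mu_t)\big).$$

Here $A>0$ measures the noise and $B>0$ is the inverse sampling ratio. After division by $t$, the right side is strictly decreasing by Theorem 4. The equation therefore has at most one positive solution, for every $\mu$.

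## VI. Conclusions

For a fixed PSD matrix of large size and any known rank, $(1+\varepsilon)d$ Gaussian specifications suffice, with high probability, to compute a nominal point whose SDP relaxation is exact. The condition number must be at most $\exp(c_\varepsilon d/\log n)$. Within this range, the thresholds for identifiability and for tractable recovery agree to first order. Under Gaussian noise of known level, the same iteration attains the minimax error up to a factor $1+\varepsilon$.

The proofs rely on the Gaussian distribution of the specifications, and the constants have not been optimized. Whether the dimension limit can be reached from randomly sampled entries, the model simulated in [1], is not settled here.
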